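\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xb}{\overline{\mathcal{X}}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Pu}{\mathcal{P}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\title{How Far and by What Factor Nondominated Vectors Exceed the Supported Ones in Multi-Objective Integer Network Flow Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\small
This paper determines how much of the nondominated set of a multi-objective integer minimum cost flow problem (MOIMCF) can be missed by computing only the supported vectors. Fix the number $d$ of objectives, and let $\Delta$ be the largest absolute cost of a cycle. We prove that the nondominated vectors outnumber the supported ones by a factor of at most $\Delta^{\lfloor d^2/4\rfloor}$, and that the weakly supported vectors do so by a factor of at most $\Delta^{\lfloor d^2/4\rfloor-1}$. These bounds hold up to a constant for $d\le4$, and up to a polynomial in the number of arcs for $d\ge5$. Moreover, every nondominated vector is within distance $\Oh(\Delta^{d-1})$ of a supported one. None of the bounds depends on capacities or supplies, and all three exponents are optimal for every $d\ge2$.
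\end{abstract}

\section{Introduction}

In a minimum cost flow problem, given supplies have to be routed to given demands through a capacitated network as cheaply as possible~\cite{AMO}. With several conflicting cost functions and indivisible flow units, one obtains the \emph{multi-objective integer minimum cost flow} (MOIMCF) problem, which is surveyed in~\cite{HPR}. Its nondominated vectors are classified by the weighted sums of the objectives that they minimize. A vector is \emph{supported} if strictly positive weights can be used, \emph{weakly supported} if nonnegative weights can be used, and \emph{unsupported} otherwise~\cite{KS25}. This gives three nested sets $\Y_S\subseteq\Y_{wS}\subseteq\Y_N$.

K\"onen and Stiglmayr~\cite{KS} showed that these classes differ in complexity. For a fixed number $d$ of objectives, all supported efficient flows can be listed in output-polynomial time. Unless $\mathbf P=\mathbf{NP}$, this is impossible for $\Y_{wS}$ if $d\ge3$, and by B\"okler et al.~\cite{BEMM} it is impossible for $\Y_N$ if $d\ge2$. An example in~\cite{KS} also shows weakly supported vectors that lead away from the nondominated frontier along a dominated edge.

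It is therefore natural to ask what is lost by stopping at the supported vectors. \emph{How far can a nondominated vector be from all supported ones, and by what factor can the nondominated or weakly supported vectors outnumber them?}

The evidence usually cited on these questions is computational. Unsupported solutions were found to be much more numerous than supported ones~\cite{Visee}, and yet the supported vectors were found to represent the nondominated set well~\cite{Sayin}. The closest theoretical results known to us are proximity theorems for single-objective integer programs, which go back to Cook et al.~\cite{CGST}. Eisenbrand and Weismantel~\cite{EW} derived such a theorem from the Steinitz lemma, and Aprile et al.~\cite{Aprile} extended it to totally unimodular systems with a fixed number of side constraints. Let $\Delta$ be the largest absolute cost of a cycle in any objective. Applied to $\varepsilon$-constraint problems, their argument bounds the distance by $\Oh(\Delta^d)$, and hence the factor by $\Oh(\Delta^{d(d-1)})$. Thus the existence of bounds that ignore the capacities follows from known methods. We are not aware of earlier work on their true order.

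This paper finds the optimal exponents, which are listed in Table~\ref{tab}. For a network with $m$ arcs we prove
\[
|\Y_N|=\Oh\bigl(m^{4d-8}\Delta^{\lfloor d^2/4\rfloor}\bigr)\,|\Y_S|,\qquad
|\Y_{wS}|=\Oh\bigl(m^{4d-8}\Delta^{\lfloor d^2/4\rfloor-1}\bigr)\,|\Y_S|.
\]
The factor $m^{4d-8}$ can be omitted for $d\le4$. The \emph{coverage error}, that is, the largest distance from a vector of $\Y_N$ to $\Y_S$ in the maximum norm, is at most $(11d\Delta)^{d-1}$. All exponents are attained on networks with at most $2d$ arcs, so they cannot be lowered by allowing any other dependence on $m$. For $d\ge3$, the worst order of the coverage error is attained by a weakly supported vector.

\begin{table}[htb]\centering\small
\caption{Optimal exponents of $\Delta$ for MOIMCF problems with $d$ objectives. The lower bounds are given in Theorem~\ref{thm:lower}.}\label{tab}
\begin{tabular}{l|ccccc|c|l}
\toprule
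$d$ & 2&3&4&5&6& general & upper bound\\\midrule
coverage error &1&2&3&4&5&$d-1$&Theorem~\ref{thm:cover}\\
$|\Y_{wS}|/|\Y_S|$ &0&1&3&5&8&$\lfloor d^2/4\rfloor-1$&Theorem~\ref{thm:main}\\
$|\Y_N|/|\Y_S|$ &1&2&4&6&9&$\lfloor d^2/4\rfloor$&Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

The upper bounds are obtained in two stages. The first refines the Steinitz argument of~\cite{EW,Aprile}. It settles the coverage error for all $d$ and the two ratios for $d\le4$. For larger $d$, charging each nondominated vector to a single supported vector loses too much in this argument. The second stage shows that an efficient flow can be far from all supported flows only if \emph{many} supported vectors lie around it (Theorem~\ref{thm:many}). Its proof combines a randomly shifted grid with Kakutani's fixed point theorem.

Section~\ref{sec:pre} fixes the notation and collects three lemmas. Section~\ref{sec:lower} constructs the extremal networks. Section~\ref{sec:upper} proves the upper bounds, first for few objectives and then in general. Section~\ref{sec:concl} discusses their scope and an open question.

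\section{Multi-Objective Integer Network Flows}\label{sec:pre}

Inequalities between vectors and the operations $\lfloor\cdot\rfloor$, $\lceil\cdot\rceil$ are componentwise. We write $\|\cdot\|$ for the maximum norm, $\one$ for the all-ones vector and $e_i$ for the unit vectors. Constants in $\Oh(\cdot)$ and $\Omega(\cdot)$ depend only on $d\ge2$.

Let $D=(V,A)$ be a directed graph with $n$ nodes and $m$ arcs, possibly parallel. It has finite integer capacity bounds $l\le u$, integer flow balances and a cost matrix $C\in\Z^{d\times m}$. Let $\Xb\ne\emptyset$ be the polytope of feasible real-valued flows. A \emph{flow} is an element of $\X=\Xb\cap\Z^m$, and $\Y=\{Cf\colon f\in\X\}$. The \emph{upper image} is $\Pu=C\Xb+\{y\in\R^d\colon y\ge0\}$. A vector $y'$ \emph{dominates} $y$ if $y'\le y$ and $y'\ne y$. The vectors of $\Y$ that no vector of $\Y$ dominates form $\Y_N$, and their preimages in $\X$ are the \emph{efficient} flows. Note that a vector of $\Y_N$ is determined by any $d-1$ of its coordinates.

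Let $\Lambda_d^0=\{\lambda\in\R^d\colon\lambda\ge0,\ \one^\top\lambda=1\}$, and let $\Lambda_d$ consist of its strictly positive elements. A point of $\Xb$ is \emph{$\lambda$-optimal} if it minimizes $\lambda^\top Cx$ over $\Xb$.

\begin{definition}[\cite{KS,KS25}]
An efficient flow is \emph{supported} if it is $\lambda$-optimal for some $\lambda\in\Lambda_d$, and \emph{weakly supported} if it is $\lambda$-optimal for some $\lambda\in\Lambda^0_d$. The supported flows form $\X_S$. The cost vectors of the two classes form $\Y_S$ and $\Y_{wS}$.
\end{definition}

A \emph{cycle} is the signed incidence vector $\gamma\in\{0,\pm1\}^m$ of a cycle of the underlying undirected graph, traversed in either direction. We set
\[
\Delta=\max\bigl(\{1\}\cup\{\|C\gamma\|\colon\gamma\text{ a cycle}\}\bigr).
\]
If all cost coefficients have absolute value at most $W\ge1$, then $\Delta\le nW$. We use two standard facts~\cite{AMO}.

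\begin{itemize}
\item[(F1)] The intersection of $\Xb$ with a box with integer bounds is an integral polytope.
\item[(F2)] For $x,x'\in\Xb$, one can write $x-x'=\sum_j\nu_j\gamma_j$ with at most $m$ cycles $\gamma_j$ and all $\nu_j>0$, where each nonzero entry of $\gamma_j$ has the sign of the corresponding entry of $x-x'$. If $x-x'$ is integral, the $\nu_j$ can be chosen integral.
\end{itemize}
In (F2), all points $x'+\sum_j\nu'_j\gamma_j$ with $0\le\nu'_j\le\nu_j$ lie in $\Xb$. Since $\nu_j\le\|x-x'\|$, we also have
\begin{equation}\label{eq:lip}
\|Cx-Cx'\|\le m\Delta\,\|x-x'\|.
\end{equation}

The first lemma is the usual rounding argument for flows with side constraints.

\begin{lem}\label{lem:round}
If $F$ is a face of $\Xb$ and $x\in F$, then some flow $h\in F$ has $\|Ch-Cx\|\le d\Delta$.
\end{lem}
\begin{proof}
Among the points of $F$ with cost $Cx$, choose $x'$ with the fewest nonintegral entries. Let $Z$ be the space of circulations that vanish on all arcs where $x'$ is integral. Moving within $Z$ until a further entry becomes integral never leaves $F$, since $F$ is defined by fixing arcs at their integer bounds. By the choice of $x'$, the map $C$ is therefore injective on $Z$, and $\dim Z\le d$.

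If $x'$ is not integral, (F1) gives a flow between $\lfloor x'\rfloor$ and $\lceil x'\rceil$, and (F2) then gives a cycle in $Z$. Sending less than one unit along this cycle makes a further entry integral. This changes the cost by at most $\Delta$ and lowers $\dim Z$. After at most $d$ such steps the point is integral.
\end{proof}

\begin{definition}
For $y\in\Y_N$ let $t(y)=\max\{t\colon y-t\one\in\Pu\}$. Fix $\mu(y)\in\Lambda_d^0$ such that the boundary point $y-t(y)\one$ minimizes $\mu(y)^\top y'$ over $y'\in\Pu$. We call $y$ \emph{$i$-lateral} if $\mu_i(y)=0$, and \emph{lateral} if this holds for some $i$.
\end{definition}

Thus $y$ is weakly supported if and only if $t(y)=0$, and every vector of $\Y_{wS}\setminus\Y_S$ is lateral. Moreover,
\begin{equation}\label{eq:t}
0\le t(y)\le d\Delta .
\end{equation}
Indeed, some $x\in\Xb$ has $Cx\le y-t(y)\one$, and if $t(y)>d\Delta$, then Lemma~\ref{lem:round} gives a flow whose cost dominates $y$. Let $y_{-i}$ denote $y$ without its $i$-th coordinate.

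\begin{lem}\label{lem:line}
Fix $i$ and a line in $\R^{d-1}$ with direction $\one$. At most $d\Delta+1$ of the $i$-lateral vectors $y$ have $y_{-i}$ on this line, and at most one of them is weakly supported.
\end{lem}
\begin{proof}
Let $y\ne y'$ be two such vectors. Then $y'_{-i}=y_{-i}+\theta\one$ for an integer $\theta\ne0$. Since $\mu_i(y)=0$, the inequality $\mu(y)^\top(y'-t(y')\one)\ge\mu(y)^\top(y-t(y)\one)$ reads $\theta\ge t(y')-t(y)$. Exchanging $y$ and $y'$ gives the reverse inequality. So the values of $t$ differ by nonzero integers, and both claims follow from~\eqref{eq:t}.
\end{proof}

The last lemma applies when a few cycles can be cancelled many times at an efficient flow.

\begin{lem}\label{lem:weight}
Let $f$ be an efficient flow, $p\ge0$ an integer and $\Gamma$ a nonempty set of at most $p+1$ cycles. Suppose that $f-\sum_{\gamma\in\Gamma}\nu_\gamma\gamma\in\X$ for all integers $0\le\nu_\gamma\le p!\,\Delta^p$. Then some $\lambda\in\Lambda_d$ satisfies $\lambda^\top C\gamma\le0$ for all $\gamma\in\Gamma$.
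\end{lem}
\begin{proof}
Let $G$ be the matrix with columns $C\gamma$, $\gamma\in\Gamma$. If the system $\lambda\ge\one$, $G^\top\lambda\le0$ has a solution, normalize it. Otherwise, by Farkas' lemma, the pointed cone $\{\nu\colon\nu\ge0,\ G\nu\ge0\}$ contains a point with $G\nu\ne0$, and hence an extreme ray with this property. The ray is determined by $|\Gamma|-1\le p$ independent equations with integer coefficients of absolute value at most $\Delta$. By Cramer's rule it has an integer generator $\nu$ with $\|\nu\|\le p!\,\Delta^p$. Then $Cf-G\nu\in\Y$ dominates $Cf$, a contradiction.
\end{proof}

\section{Lower Bounds for Weakly Supported and Unsupported Vectors}\label{sec:lower}

All networks in this section are chains of bundles. A \emph{bundle of size $U$} is a set of parallel arcs with bounds $0$ and $U$ that together must carry $U$ units. Bundles are placed in series, and their sizes are enforced by the flow balances. The only cycles are then pairs of parallel arcs. We use negative costs for convenience. Adding the same vector to all arc costs makes them nonnegative, preserves $\Delta$ and merely translates $\Y$.

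\subsection{A Family of Networks}

\begin{example}
Let $d=3$ and $q\ge2$. Take a bundle of size $U$ with arc costs $0$ and $(-q,q,0)$, and a bundle of size $q-1$ with arc costs $0$ and $(-1,1,q)$. The cost vectors are
\[
(-qx-s,\ qx+s,\ qs),\qquad 0\le x\le U,\quad 0\le s<q.
\]
Their first two coordinates sum to zero and determine $x$ and $s$. So all of them are nondominated and weakly supported. For $0<x<U$, however, only those with $s=0$ are supported. The others reach a height of $q(q-1)$ in the third objective.
\end{example}

The general construction uses $k$ objectives to store the residue $s$. The cost of that residue can be distributed in many ways among the other $d-k$ objectives.

Let $2\le k\le d-1$, $r=k-1$, $\ell=d-k$ and $q\ge2$. Define a basis of $\R^r$ by $v^i=qe_i-e_{i+1}$ for $i<r$ and $v^r=qe_r$. We write cost vectors in three blocks of lengths $r$, $1$ and $\ell$. The network $D(k,q,U)$ has the following $r+1$ bundles.
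\begin{itemize}
\item For $i\le r$, bundle $i$ has size $U$ and two arcs, with costs $0$ and $(-v^i,\ \one^\top v^i,\ 0)$.
\item The last bundle has size $q^r-1$. It has arcs with costs
\[
0,\qquad(-e_1,\ 1,\ qe_1),\qquad(-e_1,\ 2,\ (q-1)e_1),
\]
and, for each $j=2,\dots,\ell$, two further arcs with costs
\[
(-e_1,\ 1,\ qe_j),\qquad(-e_1,\ 1,\ (q-1)e_1+e_j).
\]
\end{itemize}
This network has $2d-1$ arcs, and $\Delta=q$.

For a flow, let $x_i$ be the amount on the second arc of bundle $i\le r$. In the last bundle, let $s$ be the total amount on arcs of nonzero cost, let $\tau$ be the amount on the third arc, and let $\alpha_j,\beta_j$ be the amounts on the two arcs with index $j$. The cost of the flow is
\begin{equation}\label{eq:cost}
(-\xi,\ \one^\top\xi+\tau,\ w),\qquad
\xi=\sum_{i=1}^rx_iv^i+se_1,\qquad \one^\top w=qs-\tau,
\end{equation}
where $w_j=q\alpha_j+\beta_j$ for $j\ge2$. The linear form $\psi(\xi)=\sum_iq^{i-1}\xi_i$ vanishes on $v^1,\dots,v^{r-1}$ and has $\psi(v^r)=q^r$. Therefore
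\begin{equation}\label{eq:res}
s\equiv\psi(\xi)\pmod{q^r}.
\end{equation}

\begin{lem}\label{lem:net}
The following statements hold in $D(k,q,U)$.
\begin{enumerate}
\item A flow with $s+q^{r-1}\tau<q^r$ is efficient. In particular, every flow with $\tau=0$ is efficient and weakly supported.
\item A supported flow has $s=0$, or it has $x_i\in\{0,U\}$ for some $i$.
\end{enumerate}
\end{lem}
\begin{proof}
1. Let $y$ be the cost of the flow, and let a second flow, marked by primes, have cost $y'\le y$. The first two blocks give $\xi'-\xi\ge0$ and $\one^\top(\xi'-\xi)\le\tau-\tau'$. Hence $\tau'\le\tau$ and $0\le\psi(\xi'-\xi)\le q^{r-1}\tau$. By~\eqref{eq:res} and the hypothesis,
\[
s'=s+\psi(\xi'-\xi)\ge s .
\]
The third block gives $qs'-\tau'\le qs-\tau$. Together, these inequalities force $s'=s$ and $\tau'=\tau$. Then $y'$ and $y$ have the same coordinate sum, so $y'=y$. Finally, the first $k$ objectives sum to $\tau$, and this weighted sum is minimal when $\tau=0$.

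2. Let the flow be $\lambda$-optimal with $\lambda\in\Lambda_d$, and let $0<x_i<U$ for all $i$. Then both arcs of each bundle $i\le r$ have weighted cost zero. This means that $(\lambda_k-\lambda_1,\dots,\lambda_k-\lambda_r)$ is orthogonal to every $v^i$, so $\lambda_1=\dots=\lambda_k$. In the last bundle, all arcs of nonzero cost now have positive weighted cost. Hence $s=0$.
\end{proof}

\subsection{Distances and Cardinalities}

\begin{thm}\label{thm:lower}
Let $d\ge2$ and let $\Delta$ be sufficiently large. Each of the following statements holds for some MOIMCF instance with at most $2d$ arcs and the given value of $\Delta$.
\begin{enumerate}
\item $|\Y_N|=\Omega(\Delta^{\lfloor d^2/4\rfloor})\,|\Y_S|$ and $|\Y_{wS}|=\Omega(\Delta^{\lfloor d^2/4\rfloor-1})\,|\Y_S|$.
\item Some $y\in\Y_N$ has distance $\Omega(\Delta^{d-1})$ from $\Y_S$. If $d\ge3$, then $y$ can be chosen weakly supported.
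\end{enumerate}
\end{thm}
\begin{proof}
Put $q=\Delta$, and first let $d\ge3$.

\emph{Cardinalities.} In $D(k,q,U)$ there are $(U+1)^r$ flows with $s=0$. For fixed $q$, the number of flows with some $x_i\in\{0,U\}$ grows only like $U^{r-1}$. So $|\Y_S|\le2(U+1)^r$ for large $U$, by Lemma~\ref{lem:net}. Now choose any $x\in\{0,\dots,U\}^r$ and any integers with
\[
\frac{q^r}4\le s<\frac{q^r}2,\qquad 0\le\tau,\beta_j\le\frac q{8\ell},\qquad 0\le\alpha_j\le\frac{q^r}{8\ell}\qquad(2\le j\le\ell).
\]
Since $\tau+\sum_j(\alpha_j+\beta_j)\le s$, these values define a flow, and it is efficient by Lemma~\ref{lem:net}. By~\eqref{eq:cost} and~\eqref{eq:res}, its cost determines $s$, then $x$, and also $\tau$ and all $\alpha_j,\beta_j$. For each $x$ there are
\[
\Omega\bigl(q^r\cdot q\cdot(q^{r+1})^{\ell-1}\bigr)=\Omega\bigl(q^{k(d-k)}\bigr)
\]
choices, of which $\Omega(q^{k(d-k)-1})$ have $\tau=0$. Taking $k=\lceil d/2\rceil$ proves the first statement.

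\emph{Distance.} Take $k=d-1$ and $U$ even. The flow with all $x_i=U/2$, $s=q^r-1$ and $\tau=0$ is weakly supported, and its cost $y$ has $y_d=q^{d-1}-q$. A flow with $s=0$ has cost zero in objective $d$. All other supported flows have some $x_i\in\{0,U\}$. As the $v^i$ are independent, the minimum distance from their costs to $y$ tends to infinity with $U$. This proves the second statement.

\emph{Two objectives.} Take a bundle of even size $U$ with costs $0$ and $(-q,q)$, and a bundle of size $\lceil q/2\rceil-1$ with costs $0$ and $(-1,2)$. The cost vectors $(-qx-s,\ qx+2s)$ with $0\le x\le U$ and $0\le s<q/2$ are all nondominated. A supported flow with $0<x<U$ requires equal weights, and thus has $s=0$. For large $U$ this gives $|\Y_N|=\Omega(q)|\Y_S|$, and the vector with $x=U/2$, $s=\lfloor q/4\rfloor$ has distance at least $\lfloor q/4\rfloor$ from $\Y_S$. The claim on $\Y_{wS}$ is trivial for $d=2$.
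\end{proof}

Large coefficients and parallel arcs are not essential. After making the costs nonnegative, one can subdivide the arcs to obtain a simple graph with $\Oh(\Delta)$ arcs and all cost coefficients in $\{0,1\}$.

\section{Bounding all Nondominated Vectors by the Supported Ones}\label{sec:upper}

\subsection{The Coverage Error and Problems with at most Four Objectives}

We need two classical results. By Isermann's theorem~\cite{Iser}, a point of $\Xb$ whose cost is nondominated in $C\Xb$ is $\lambda$-optimal for some $\lambda\in\Lambda_d$. By the Steinitz lemma in the form of~\cite{GS}, finitely many vectors in $\R^d$ of norm at most $B$ and with sum zero can be ordered so that every partial sum has norm at most $dB$.

As in~\cite{EW,Aprile}, we apply the pigeonhole principle to partial sums in a Steinitz ordering. The gain of a factor $\Delta$ comes from the weight $\mu(y)$, which controls one objective without any pigeonholing.

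\begin{thm}\label{thm:cover}
Let $y\in\Y_N$ and $I=\{i\colon\mu_i(y)>0\}$. There are $y^*\in\Y_S$ and a numbering of the objectives with $I=\{1,\dots,|I|\}$ such that
\[
|y_i-y^*_i|\le2d\Delta\quad(i\in I),\qquad|y_j-y^*_j|\le(11d\Delta)^{j-1}\quad(2\le j\le d).
\]
In particular, the coverage error is at most $(11d\Delta)^{d-1}$.
\end{thm}
\begin{proof}
Write $t=t(y)$ and $\mu=\mu(y)$. Let $x\in\Xb$ minimize $\one^\top Cx$ subject to $Cx\le y-t\one$. Then $x$ is $\mu$-optimal. Its cost is nondominated in $C\Xb$, so it is also $\lambda$-optimal for some $\lambda\in\Lambda_d$. The vector $v=y-Cx$ satisfies $v\ge t\one$ and $\mu^\top v=t$, whence $v_i=t$ for $i\in I$. Number the objectives so that $I=\{1,\dots,|I|\}$ and $v_1\le\dots\le v_d$.

Apply Lemma~\ref{lem:round} to the smallest face containing $x$. This gives a supported, $\mu$-optimal flow $h$. Put $y^*=Ch$ and $w=y-y^*$, so that $\|w-v\|\le d\Delta$. By~\eqref{eq:t}, $|w_i|\le2d\Delta$ for $i\in I$.

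Now fix $j\notin I$ and put $M=(11d\Delta)^{j-2}$. It suffices to show $v_j\le10d\Delta M$, so suppose the contrary. Let $f$ be a flow of cost $y$. By (F2), $f-h$ is a sum of $L\ge1$ cycles, listed with repetition. Their costs $g_1,\dots,g_L$ sum to $w$ and have the following properties:
\begin{itemize}
\item $\mu^\top g_\kappa\ge0$ for all $\kappa$, because $h$ is $\mu$-optimal;
\item $y-z\in\Y$ for every sum $z$ of a subfamily of the $g_\kappa$.
\end{itemize}
Order the costs by applying the Steinitz lemma to the vectors $g_\kappa-w/L$, which have norm at most $2\Delta$. For $s=0,\dots,M$, let $S^s$ be the sum of the first $\lfloor sL/M\rfloor$ costs. Let $v'$ arise from $v$ by setting the coordinates in $I$ to zero. Since $\|w\|\le L\Delta$ and $\|w-v'\|\le2d\Delta$,
\begin{equation}\label{eq:tube}
\Bigl\|S^s-\frac sMv'\Bigr\|\le2d\Delta+\Delta+2d\Delta\le5d\Delta .
\end{equation}
Label $s$ by the integers $S^s_i-\lfloor sv'_i/M\rfloor$ for $2\le i<j$. There are at most $(10d\Delta+1)^{j-2}\le M$ labels, so two indices $s<s'$ have the same label. Put $z=S^{s'}-S^s$.

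For $2\le i<j$ we have $z_i=\lfloor s'v'_i/M\rfloor-\lfloor sv'_i/M\rfloor\ge0$, with equality if $i\in I$. Consequently $\mu_1z_1=\mu^\top z\ge0$, so $z_1\ge0$. For $i\ge j$, inequality~\eqref{eq:tube} gives $z_i\ge v_j/M-10d\Delta>0$. Thus $y-z\in\Y$ dominates $y$, a contradiction.
\end{proof}

\begin{cor}\label{cor:small}
With $E=(d-1)(d-2)/2$, every MOIMCF instance satisfies
\[
|\Y_N|=\Oh(\Delta^{E+1})\,|\Y_S|,\qquad|\Y_{wS}|=\Oh(\Delta^{E})\,|\Y_S| .
\]
\end{cor}
\begin{proof}
Fix $y^*\in\Y_S$ and one of the $d!$ numberings. We count the vectors $y$ that Theorem~\ref{thm:cover} assigns to them. There are $\Oh(\Delta)$ possible values of $y_1$ and $\Oh(\Delta^{j-1})$ possible values of $y_j$ for $2\le j<d$. These coordinates determine $y$, which proves the first bound.

A vector $y\in\Y_{wS}\setminus\Y_S$ is $d$-lateral in its numbering. By Lemma~\ref{lem:line}, it is determined by the differences $y_j-y_1$ for $2\le j<d$, and there are $\Oh(\Delta^E)$ possibilities for these.
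\end{proof}

For $d\le4$ we have $E+1=\lfloor d^2/4\rfloor$. In these cases the corollary matches Theorem~\ref{thm:lower} up to constant factors.

\subsection{Problems with any Fixed Number of Objectives}

In $D(k,q,U)$, an efficient flow can be about $q^{k-1}$ cycles away from the supported flows, which form a $(k-1)$-dimensional grid near it. The next theorem shows that a comparable number of supported vectors must be present in every network.

Its proof borrows two classical devices. A randomly shifted grid is used to treat a small set as a low-dimensional one, as in the deformation argument of Federer and Fleming~\cite{FF} and in the spirit of Guth's bound on Urysohn width~\cite{Guth}. A flow and a weight vector are then chosen as best responses to each other, as in existence proofs for market equilibria~\cite{AD}. For this we use Kakutani's theorem~\cite{Kak}: a correspondence from a nonempty compact convex subset of a Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

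\begin{thm}\label{thm:many}
Let $f$ be an efficient flow and $K=\min_{h\in\X_S}\|f-h\|$. If $p\ge0$ is an integer with $K\ge16m\,(p+1)!\,\Delta^p$, then at least
\[
\Bigl(\frac K{64m^2}\Bigr)^{p+1}
\]
supported vectors lie within distance $2m^2K\Delta$ of $Cf$.
\end{thm}
\begin{proof}
Put $T=\lfloor K/(16m)\rfloor$, so that $T\ge1$ and $T\ge K/(32m)$. Suppose that the claim fails. Then fewer than $(T/(2m))^{p+1}$ supported vectors lie within the stated distance.

\emph{Step 1: Representatives and a grid.} Choose $2m$ positive reals $\alpha_a,\beta_a$, $a\in A$, that are linearly independent over $\mathbb Q$, and define
\[
\pi(x)=\sum_{a\in A}\bigl(\alpha_a\max\{x_a-f_a,0\}+\beta_a\max\{f_a-x_a,0\}\bigr).
\]
This function is convex, affine on every integer unit cube and injective on $\Z^m$. For each supported vector within distance $2m^2K\Delta$ of $Cf$, take the unique flow of that cost with the least value of $\pi$. These flows form a set $H$ with $|H|<(T/(2m))^{p+1}$.

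For $\sigma\in\{0,\dots,T-1\}^m$, call an arc $a$ \emph{critical} for a flow $h$ if $\sigma_a$ is congruent to $h_a$ or $h_a+1$ modulo $T$. If $\sigma$ is uniformly random, the probability that some $h\in H$ has more than $p$ critical arcs is at most $|H|\,m^{p+1}(2/T)^{p+1}<1$. Fix $\sigma$ such that every $h\in H$ has at most $p$ critical arcs.

\emph{Step 2: A continuous choice of directions towards $f$.} Partition $\R^m$ into the cubes $\sigma+T\kappa+[0,T)^m$, $\kappa\in\Z^m$. For a cube $Q$ and $x\in\Xb$, let $\varphi_Q(x)$ be the length of
\[
\{\theta\in[0,1]\colon x+\theta\one\in Q\}.
\]
This set is an intersection of intervals whose endpoints depend continuously on $x$. Hence $\varphi_Q$ is continuous, and clearly $\sum_Q\varphi_Q=1$. Call $Q$ \emph{active} at $x$ if $\varphi_Q(x)>0$. Two points at which the same cube is active have distance at most $T+1\le2T$.

Define the \emph{depth} of a cycle $\gamma$ at $x$ as
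\[
\delta(\gamma,x)=\min\{\gamma_a(f_a-x_a)\colon a\in A,\ \gamma_a\ne0\}.
\]
Only finitely many cubes are active somewhere on $\Xb$. For each of them, pick a point $x_Q\in\Xb$ at which it is active. If $x_Q=f$, put $\gamma_Q=0$. Otherwise, let $\gamma_Q$ be a cycle with the largest coefficient in a decomposition (F2) of $f-x_Q$, so that $\delta(\gamma_Q,x_Q)\ge\|f-x_Q\|/m$. Put
\[
z(x)=\sum_Q\varphi_Q(x)\,\gamma_Q,\qquad\Gamma(x)=\{\gamma_Q\colon Q\text{ is active at }x\}.
\]
The map $z$ is continuous, and $z(x)$ is a convex combination of $\Gamma(x)$.

Let $\|f-x\|\ge K/2$ and let $Q$ be active at $x$. Then $x_Q\ne f$, since $2T<K/2$. Using $4T\le K/(4m)$, we obtain
\begin{equation}\label{eq:depth}
\delta(\gamma_Q,x)\ge\frac{\|f-x\|-2T}m-2T\ge\frac{\|f-x\|}m-4T\ge\frac{\|f-x\|}{2m}\ge\frac K{4m}.
\end{equation}

\emph{Step 3: A compact set of weights.} Call a nonempty set $\Gamma$ of at most $p+1$ cycles \emph{admissible} if, for some $x\in\Xb$, all its members have depth at least $K/(4m)$ at $x$. In this case, $f-\sum_{\gamma\in\Gamma}\nu_\gamma\gamma$ lies between $x$ and $f$ on every arc whenever $0\le\nu_\gamma\le p!\,\Delta^p$, because $(p+1)!\,\Delta^p\le K/(4m)$. So Lemma~\ref{lem:weight} gives $\lambda^\Gamma\in\Lambda_d$ with
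\begin{equation}\label{eq:adm}
(\lambda^\Gamma)^\top C\gamma\le0\qquad(\gamma\in\Gamma).
\end{equation}
Let $h^0\in\X_S$ satisfy $\|f-h^0\|=K$, and let $h^0$ be $\lambda^0$-optimal with $\lambda^0\in\Lambda_d$. Let $\Lambda^*$ be the convex hull of $\lambda^0$ and the finitely many $\lambda^\Gamma$. It is a compact subset of $\Lambda_d$.

A flow outside $\X_S$ is not optimal for any weight in $\Lambda^*$. Since $\X$ is finite and $\Lambda^*$ is compact, there is an $\eta>0$ such that
\begin{equation}\label{eq:eta}
\lambda^\top Ch-\min_{h'\in\X}\lambda^\top Ch'>\eta\max_{h'\in\X}\pi(h')\qquad(h\in\X\setminus\X_S,\ \lambda\in\Lambda^*).
\end{equation}

\emph{Step 4: A fixed point.} Map $(x,\lambda)\in\Xb\times\Lambda^*$ to
\[
\operatorname*{argmin}_{x'\in\Xb}\bigl(\lambda^\top Cx'+\eta\,\pi(x')\bigr)\ \times\ \operatorname*{argmin}_{\lambda'\in\Lambda^*}\ \lambda'^\top Cz(x).
\]
Both objectives are jointly continuous and convex in the variable being minimized. Kakutani's theorem therefore yields a fixed point $(x,\lambda)$.

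The first objective is affine on the box $[\lfloor x\rfloor,\lceil x\rceil]$. By (F1), it thus has a minimizer $h\in\X$ with $\lfloor x\rfloor\le h\le\lceil x\rceil$. This flow is supported by~\eqref{eq:eta}, and it has the least value of $\pi$ among all flows of cost $Ch$. In particular $\|f-x\|\ge K-1\ge K/2$, so~\eqref{eq:depth} applies to every $\gamma\in\Gamma(x)$.

For such a cycle and small $\varepsilon>0$, the point $x+\varepsilon\gamma$ lies between $x$ and $f$ on every arc. It is therefore feasible and has a smaller value of $\pi$ than $x$. As $x$ is a minimizer, $\lambda^\top C\gamma>0$. Hence $\lambda^\top Cz(x)>0$, and the minimality of $\lambda$ gives
\begin{equation}\label{eq:pos}
\lambda'^\top Cz(x)>0\qquad\text{for all }\lambda'\in\Lambda^*.
\end{equation}

\emph{Step 5: The contradiction.} Suppose first that $\|f-x\|>2mK$. By~\eqref{eq:depth}, every $\gamma\in\Gamma(x)$ has depth greater than $K$ at $x$. If $\gamma_a=1$, then $h^0_a\ge f_a-K>x_a\ge l_a$. If $\gamma_a=-1$, then likewise $h^0_a<u_a$. So $h^0-\gamma$ is a flow, and the optimality of $h^0$ gives $(\lambda^0)^\top C\gamma\le0$. This contradicts~\eqref{eq:pos} for $\lambda'=\lambda^0$.

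Suppose now that $\|f-x\|\le2mK$. As this bound is an integer, also $\|f-h\|\le2mK$. By~\eqref{eq:lip}, $h\in H$. As $\theta$ runs through $(0,1)$, the point $x+\theta\one$ changes its cube only when some $x_a+\theta$ is an integer congruent to $\sigma_a$ modulo $T$. This happens at most once for each arc $a$. The integer in question is $h_a$ or $h_a+1$, so $a$ must be critical for $h$. Hence at most $p+1$ cubes are active at $x$. By~\eqref{eq:depth}, $\Gamma(x)$ is admissible. Now~\eqref{eq:adm} contradicts~\eqref{eq:pos} for $\lambda'=\lambda^{\Gamma(x)}$.
\end{proof}

A nondominated vector can now be charged to all supported vectors around it in equal parts.

\begin{thm}\label{thm:main}
Every MOIMCF instance with $d\ge2$ objectives and $m$ arcs satisfies
\[
|\Y_N|=\Oh\bigl(m^{4d-8}\Delta^{\lfloor d^2/4\rfloor}\bigr)\,|\Y_S|,\qquad
|\Y_{wS}|=\Oh\bigl(m^{4d-8}\Delta^{\lfloor d^2/4\rfloor-1}\bigr)\,|\Y_S| .
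\]
For $d\le4$, both bounds hold without the factor $m^{4d-8}$.
\end{thm}
\begin{proof}
By Corollary~\ref{cor:small}, we may assume $d\ge5$.

\emph{Vectors that are not lateral.} By Theorem~\ref{thm:cover}, each of them is within distance $2d\Delta$ of $\Y_S$. Their number is thus at most $(4d\Delta+1)^{d-1}|\Y_S|$, and $d-1\le\lfloor d^2/4\rfloor$. Those that are weakly supported belong to $\Y_S$.

\emph{Lateral vectors at one scale.} For each lateral $y\notin\Y_S$, fix a flow of cost $y$ and let $K(y)\ge1$ be its distance from $\X_S$. For $R=1,2,4,\dots$, let $\mathcal L_R$ be the set of these vectors with $R\le K(y)<2R$. Put
\[
\rho=\frac R{64\,m^2\,d!},\qquad r=\bigl|\{p\in\{0,\dots,d-2\}\colon\Delta^p\le\rho\}\bigr| .
\]
Every $y\in\mathcal L_R$ has at least $\rho^r$ supported vectors within distance $4m^2R\Delta$. For $r=0$ this follows from~\eqref{eq:lip}, and for $r\ge1$ from Theorem~\ref{thm:many} with $p=r-1$.

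Conversely, fix a supported vector and an index $i$. For the integer vectors $y$ within distance $4m^2R\Delta$ of it, the points $y_{-i}$ lie on at most $(16m^2R\Delta+1)^{d-2}$ lines with direction $\one$. By Lemma~\ref{lem:line}, only $\Oh(\Delta\,(m^2R\Delta)^{d-2})$ lateral vectors are therefore within this distance. Double counting gives
\begin{equation}\label{eq:scale}
|\mathcal L_R|=\Oh\bigl(m^{4d-8}\,\Delta^{d-1}\rho^{\,d-2-r}\bigr)\,|\Y_S| .
\end{equation}
By the second part of Lemma~\ref{lem:line}, the same bound holds for $|\mathcal L_R\cap\Y_{wS}|$ with $\Delta^{d-2}$ in place of $\Delta^{d-1}$.

\emph{Summation over all scales.} We add up $\rho^{\,d-2-r}$ over $R$, separately for each value of $r$.
\begin{itemize}
\item If $r\le d-3$, then $\rho<\Delta^r$. The geometric sum is $\Oh(\Delta^{r(d-2-r)})$.
\item If $r=d-2$, then $\Delta^{d-3}\le\rho<\Delta^{d-2}$. There are at most $1+\log_2\Delta$ terms, each equal to one.
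\item If $r=d-1$, then $\rho\ge1$, and the terms $1/\rho$ sum to at most two.
\end{itemize}
The last two sums are covered by the bound $\Oh(\Delta^{d-3})$ for $r=1$. Finally,
\[
(d-1)+r(d-2-r)=(r+1)(d-r-1)\le\lfloor d^2/4\rfloor .
\]
Together with~\eqref{eq:scale} and its weakly supported version, this proves both bounds.
\end{proof}

\section{Conclusion}\label{sec:concl}

This paper has determined how the gap between the supported and the nondominated vectors of a MOIMCF problem grows with the cycle costs. The optimal exponents are $d-1$ for the coverage error, $\lfloor d^2/4\rfloor-1$ for the ratio $|\Y_{wS}|/|\Y_S|$ and $\lfloor d^2/4\rfloor$ for the ratio $|\Y_N|/|\Y_S|$. The distinction between supported and weakly supported vectors thus matters quantitatively as well. For $d\ge3$, the weakly supported vectors alone account for the worst order of the coverage error and for all but one factor $\Delta$ in the worst ratio.

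The upper bounds use the network only through (F1) and (F2). These facts hold for every system $Mx=b$, $l\le x\le u$ with $M$ totally unimodular and finite integer data, if cycles are replaced by the circuits of $M$. So the upper bounds hold for all such systems.

No polynomial bound of this kind exists for flows in place of cost vectors. Send one unit over three parallel routes with costs $(0,3)$, $(3,0)$ and $(2,2)$, where the third route contains $k$ pairs of parallel zero-cost arcs. Then $\Delta=3$, and there are two supported flows and $2^k$ unsupported efficient flows.

For $d\ge5$, the exponents of $\Delta$ are optimal, but the dependence on the number of arcs is not settled here. It remains open whether the factor $m^{4d-8}$ in Theorem~\ref{thm:main} can be removed.

\end{document}
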